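# Convergence to the Best Sleeping Expert under Arbitrary Availability: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** Truong, Kiyavash and Borkar studied a recommendation algorithm that reweights only the experts who vote. Their main theorem says that, under stationary and symmetric availability, it converges to the best expert or alternates among tied best experts. We analyze the same algorithm on arbitrary availability schedules. For experts of distinct quality and almost every initial weight vector, the best expert acquires all the weight provided that, by time $t$, it has completed $\omega(\ln t)$ cycles of meetings with its rivals. No constant multiple of $\ln t$ suffices in general. When every pair of experts meets with positive frequency, we obtain an explicit exponential rate and prove alternation among any number of nondegenerate best experts. The main tools are volume preservation and time reversal.

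## I. INTRODUCTION

A recommendation system combines the ratings of many reviewers, called experts, and learns from a user's feedback how much to trust each of them. Only some experts rate a given object, and participation is uneven. The most reliable reviewer may be the least active, and activity may follow no statistical pattern. It is natural to ask whether the system still ends up trusting the right expert.

Truong, Kiyavash and Borkar [1] considered this question for the weighted average update. Their Theorem 1 assumes that the set of voting experts is stationary, with a law invariant under permutations. We keep their algorithm and prove the following.

- Neither stationarity nor symmetry is needed. For experts of distinct quality and almost every initial weight vector, it is enough that the number of complete cycles of meetings between the best expert and the others grows faster than $\ln t$ (Theorem 1).
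- This order is optimal. With any prescribed multiple of $\ln t$ cycles, the weight of the best expert can tend to zero from an open set of initial weights (Theorem 4).
- If all pairs meet with positive frequency, convergence is exponential, and we find the exact exponent in the symmetric case. Under a nondegeneracy condition, each of several best experts has weight close to one infinitely often (Theorem 2).
- The conclusions hold for every initial weight vector when the predictions have a joint density. Theorem 2 also does so under symmetric i.i.d. availability (Theorem 3).

Section II reviews earlier work and Section III fixes the model. Section IV proves convergence, Section V gives the matching counterexample, and Section VI concludes.

## II. RELATED WORKS

The update is the Bayesian specialist algorithm of Freund et al. [2]. Their analysis, like later work on sleeping experts [3], [4], bounds regret. Such a bound does not identify the limit of the weights, because a mixture of mediocre experts can predict better than the best expert and take weight away from it.

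When all experts are always awake, log weight ratios are random walks and convergence is classical; see Berk [5], and [6] for a betting interpretation. Concentration of wealth under pairwise exchanges is also known in the yard-sale model [7], where the agents do not differ in skill.

The closest work is [1]. The proof of its Lemma 1 treats the normalizing factors of the update as i.i.d. and equally distributed across experts, although they depend on the current weights. For two experts, that argument gives an exponent proportional to the probability that a given expert is awake, whereas weights move only when both are. We therefore use no result of [1]. Truong, Etesami and Kiyavash [8] later treated a best expert defined through both availability and accuracy. We cite that paper from memory; it uses a time-varying update. For the update of [1], accuracy alone determines the winner under our meeting condition.

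Several ideas below are borrowed. Volume preservation in score differences was used to prove recurrence of learning in games [9]. Pairing forward and backward martingales is due to Lyons and Zheng [10], and paying a volume factor for time reversal is in the spirit of the Carne–Varopoulos bound [11]. The counterexample is modeled on Maxwell's demon with a growing memory [12].

## III. SETTING

There are $N\ge2$ experts. In round $t=0,1,\dots$, the experts in a nonempty set $E_t$ are awake. The *schedule* $(E_t)$ is any deterministic sequence. Random schedules independent of the predictions and feedback are covered by conditioning.

Expert $i$ predicts $x_t^i$ and the user reports $y_t\in\{0,1\}$. Let $q_t^i=x_t^i$ if $y_t=1$ and $q_t^i=1-x_t^i$ otherwise, and put $\ell_t^i=\ln q_t^i$. We assume that the vectors $\ell_t$ are i.i.d. and that $\mathbb E e^{a|\ell_t^i|}<\infty$ for some $a>0$. Their coordinates may be dependent. The binary and continuous models of [1] both satisfy the moment condition. Let $\mathcal F_t=\sigma(\ell_0,\dots,\ell_{t-1})$.

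The weights start from a positive probability vector $p_0$. Write $p(S)=\sum_{j\in S}p^j$ and $\chi_t^i=1\{i\in E_t\}$. The update of [1] is

$$
w_t^j=\frac{\chi_t^jp_t^j}{p_t(E_t)},\qquad
p_{t+1}^i=\begin{cases}p_t^i\,q_t^i\big/\sum_jw_t^jq_t^j,& i\in E_t,\\ p_t^i,& i\notin E_t.\end{cases}\tag{1}
$$

It conserves the total weight of $E_t$. "Almost every $p_0$" refers to volume on the simplex.

The *score* of expert $i$ is $\lambda_i=\mathbb E\ell_t^i$, and we label the experts so that $\lambda_1$ is largest. Put

$$
\Delta_j=\lambda_1-\lambda_j,\qquad B=\{j:\Delta_j=0\},\qquad \Delta=\min_{j\notin B}\Delta_j .
$$

If every expert lies in $B$, statements about the others are void and we set $\Delta=1$.

Let $n_j(s,t)$ count the rounds in $[s,t)$ in which $j$ is awake together with some member of $B$. A *cycle* is an interval containing such a round for every $j\notin B$. Let $m(t)$ be the largest number of disjoint cycles in $[0,t)$.

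Our rates use a finer quantity. For $j\notin B$, let

$$
D_j(t)=\min\sum_{a=1}^b\Delta_{j_a}n_{j_a}(s_{a-1},s_a),\qquad D(t)=\min_{j\notin B}D_j(t).
$$

The first minimum is over $b\ge1$, times $0=s_0\le\dots\le s_b=t$, and experts with $\lambda_{j_1}<\dots<\lambda_{j_b}$ and $j_b=j$. The times $s_a$ cut fewer than $N$ of any family of disjoint cycles, so

$$
D(t)\ge\Delta\,(m(t)-N).\tag{2}
$$

## IV. CONVERGENCE OF ALGORITHM

Put $z_t^i=\ln p_t^i$, $\delta_t^i=z_{t+1}^i-z_t^i$ and $r_t=\max_{i,j}|\ell_t^i-\ell_t^j|$. Let $v_t^j=\chi_t^jp_{t+1}^j/p_{t+1}(E_t)$ be the share of $j$ among the awake experts *after* the update. For $i\in E_t$,

$$
e^{-\delta_t^i}=\sum_jw_t^je^{\ell_t^j-\ell_t^i},\qquad e^{\delta_t^i}=\sum_jv_t^je^{\ell_t^i-\ell_t^j}.\tag{3}
$$

In particular $|\delta_t^i|\le r_t$. We can also write

$$
\delta_t^i=\chi_t^i\Big[\sum_jw_t^j(\ell_t^i-\ell_t^j)-J_t\Big],\qquad
J_t=\ln\sum_jw_t^je^{\ell_t^j}-\sum_jw_t^j\ell_t^j.\tag{4}
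$$

The mixing gain $J_t$ lies in $[0,r_t]$. Since $e^x-1-x\le e^{|x|}$, it also satisfies $J_t\le e^{r_t}(1-w_t^i)$ for every $i$.

The gain $J_t$ is charged even to the best expert, which makes lower bounds on weights difficult. We obtain them by running the algorithm backward.

Let $\nu$ be Lebesgue measure in the coordinates $(z^j-z^a)_{j\ne a}$ on the open simplex. It does not depend on $a$, since the coordinate changes are linear with determinant $\pm1$. It has the same null sets as ordinary volume.

**Lemma 1.** *For fixed $E_t$ and $\ell_t$, the map (1) is a bijection preserving $\nu$. Its inverse is the update with $-\ell_t$.*

*Proof.* The inverse follows from (3). Choose $a\in E_t$. The coordinates with $j\in E_t$ are translated by the constants $\ell_t^j-\ell_t^a$. The others are translated by $-\delta_t^a$, which depends only on the first group. The Jacobian is therefore one. □

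By the moment assumption, there are $\kappa,\theta_0>0$ such that

$$
\mathbb Ee^{\theta(\ell_t^i-\ell_t^j)}\le1+\theta(\lambda_i-\lambda_j+\kappa\theta),\qquad 0<\theta\le\theta_0.\tag{5}
$$

**Lemma 2.** *Let $\theta=\theta_T\in(0,\theta_0]$ be deterministic. For every $p_0$, almost surely, for all large $T$, all $i$ and all $s\le t\le T$,*

$$
z_t^i-z_s^i\le\sum_{k=s}^{t-1}\chi_k^i\sum_{j\ne i}w_k^j(\lambda_i-\lambda_j+\kappa\theta)+\frac{4\ln T}{\theta}.\tag{6}
$$

*For almost every $p_0$, almost surely, for all large $T$ and all $i$,*

$$
z_T^i-z_0^i\ge\sum_{k<T}\chi_k^i\sum_{j\ne i}v_k^j(\lambda_i-\lambda_j-\kappa\theta)-\frac{2N\ln T}{\theta}.\tag{7}
$$

*Proof.* For $i\in E_k$, convexity of $x^{-\theta}$ and (3) give

$$
e^{\theta\delta_k^i}\le\sum_jw_k^je^{\theta(\ell_k^i-\ell_k^j)},\qquad
e^{-\theta\delta_k^i}\le\sum_jv_k^je^{\theta(\ell_k^j-\ell_k^i)}.\tag{8}
$$

Since $w_k$ is $\mathcal F_k$-measurable, (5) yields

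$$
\mathbb E[e^{\theta\delta_k^i}\mid\mathcal F_k]\le\exp\Big(\theta\chi_k^i\sum_{j\ne i}w_k^j(\lambda_i-\lambda_j+\kappa\theta)\Big).
$$

Markov's inequality for the resulting supermartingale shows that (6) fails for given $i,s,t$ with probability at most $T^{-4}$. A union bound and Borel–Cantelli prove the first claim.

For the second, fix the *final* vector $p_T$ and generate $p_{T-1},\dots,p_0$ by the inverse updates. Now $v_k$ is a function of $\ell_{k+1},\dots,\ell_{T-1}$, and these are independent of $\ell_k$. Apply the same argument in reverse time, using the second inequality in (8). For each fixed $p_T$, it shows that (7) fails for some $i$ with probability at most $NT^{-2N}$.

Let $K_h=\{p:\min_i\ln p^i\ge-h\}$, so that $\nu(K_h)\le(2h)^{N-1}$. If $p_0\in K_h$ and $\sum_{k<T}r_k\le T^2$, then $p_T\in K_{h+T^2}$. For each realization of the $\ell_k$, change variables from $p_0$ to $p_T$ by Lemma 1. Fubini's theorem gives

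$$
\int_{K_h}\mathbb P_{p_0}\Big(\text{(7) fails},\ \sum_{k<T}r_k\le T^2\Big)\,d\nu(p_0)\le\nu(K_{h+T^2})\,NT^{-2N}=O(T^{-2}).
$$

This is summable in $T$, and almost surely $\sum_{k<T}r_k\le T^2$ for all large $T$. Apply Borel–Cantelli and let $h\to\infty$ through the integers. □

Define the total share held by inferior experts while a best expert is awake:

$$
U_T=\sum_{k<T:\ E_k\cap B\ne\emptyset}\big(1-w_k(B)\big).
$$

Call $p_0$ *regular* if, almost surely,

$$
U_T=o(T),\qquad z_T^i\ge-\Delta_in_i(0,T)-o(T)\quad\text{whenever }\Delta_i\le\Delta.\tag{9}
$$

**Lemma 3.** *Almost every $p_0$ is regular and satisfies $U_T=O(\sqrt{T\ln T})$ almost surely. If $|B|=1$, the bound improves to $U_T=O(\ln T)$.*

*Proof.* Define $V_T$ like $U_T$, with $v$ in place of $w$. For $i\in B$, (7) and $z_T^i\le0$ give

$$
\Delta\sum_{k<T}\chi_k^i(1-v_k(B))\le\kappa\theta\sum_{k<T}\chi_k^i(1-v_k^i)+\frac{2N\ln T}{\theta}-z_0^i.
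$$

Taking $\theta=\sqrt{\ln T/T}$ and summing over $i\in B$ gives $V_T=O(\sqrt{T\ln T})$. If $B=\{1\}$, a constant $\theta$ with $\kappa\theta\le\Delta/2$ gives $V_T=O(\ln T)$.

We have $v_k^j\ge e^{-r_k}w_k^j$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $e^{cU_T-V_T}$ is a nonnegative supermartingale for $c=\frac12\mathbb Ee^{-r_0}$. It is almost surely bounded, so the bounds pass to $U_T$.

Finally, if $\Delta_i\le\Delta$, then $\lambda_i\ge\lambda_j$ for all $j\notin B$. The second part of (9) thus follows from (7) with $\theta=\sqrt{\ln T/T}$. □

**Lemma 4.** *For every $p_0$, almost surely,*

$$
\ln(1-p_T(B))\le-D(T)+O\big(U_T+\sqrt{T\ln T}\big).
$$

*If the scores are distinct, then also $\ln(1-p_T^1)\le-(1-\epsilon)D(T)+O(U_T+\ln T)$ for each $\epsilon\in(0,1)$.*

*Proof.* For the first claim, take $\theta=\sqrt{\ln T/T}$, $\rho=1$ and $\beta_T=U_T+\sqrt{T\ln T}$. All terms $\kappa\theta$ in (6) then total $O(\beta_T)$. For the second, take $\rho=1-\epsilon$, $\beta_T=U_T+\ln T$, and a constant $\theta$ with $\kappa\theta\le\epsilon\min_{i\ne j}|\lambda_i-\lambda_j|$.

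We show, by induction from the lowest score upward, that

$$
z_t^j\le-\rho D_j(t)+O(\beta_T)\qquad\text{uniformly in }t\le T,\ j\notin B.
$$

Let $s\le t$ be the last time at which $z_s^j\le z_s^l+\ln T$ for some $l$ with $\lambda_l<\lambda_j$. If there is none, let $s=0$. Apply (6) to expert $j$ on $[s,t)$, and split the inner sum into three groups.

- Experts with lower score than $j$ have $w_k^l\le1/T$ whenever $s<k<t$ and $j\in E_k$. Including round $s$, they contribute $O(1)$.
- Experts in $B$ contribute at most $-\rho\Delta_jn_j(s,t)+O(\beta_T)$, because $\sum_{k=s}^{t-1}\chi_k^jw_k(B)\ge n_j(s,t)-U_T$.
- The remaining experts contribute at most $O(\beta_T)$ for the first claim, and at most zero for the second.

Therefore $z_t^j\le z_s^j-\rho\Delta_jn_j(s,t)+O(\beta_T)$. If there was no last time, use $z_0^j\le0$ and $D_j(t)\le\Delta_jn_j(0,t)$. Otherwise, use $z_s^j\le z_s^l+\ln T$, the induction hypothesis, and $D_j(t)\le D_l(s)+\Delta_jn_j(s,t)$. This completes the induction. Summing $p_T^j$ over $j\notin B$ proves the lemma. □

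### A. Arbitrary schedules

**Theorem 1.** *Fix any schedule. For almost every $p_0$, the following hold almost surely.*

*(a) If the scores are distinct, then for every $\epsilon\in(0,1)$,*

$$
\ln(1-p_t^1)\le-(1-\epsilon)D(t)+O(\ln t).
$$

*In particular, $p_t^1\to1$ if $m(t)/\ln t\to\infty$.*

*(b) With arbitrary ties, $\ln(1-p_t(B))\le-D(t)+O(\sqrt{t\ln t})$. In particular, $p_t(B)\to1$ if $m(t)/\sqrt{t\ln t}\to\infty$.*

*Proof.* Combine Lemmas 3 and 4 with (2). □

For example, in case (a) the best expert wins even if it votes in only about $(\ln t)^2$ of the first $t$ rounds, meeting its rivals in turn. The other rounds are unrestricted.

### B. Schedules with frequencies

Suppose that each set $A$ occurs with a limiting frequency $\Gamma(A)$, as happens almost surely for a stationary schedule. Let $\gamma_j=\lim n_j(0,t)/t$. In place of symmetry we assume only that

$$
\sum_{A\supseteq\{i,j\}}\Gamma(A)>0\quad\text{for all }i\ne j.\tag{10}
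$$

**Theorem 2.** *Assume (10). For every regular $p_0$, and hence for almost every $p_0$, the following hold almost surely.*

*(a) We have*

$$
\limsup_{t\to\infty}\frac1t\ln(1-p_t(B))\le-\min_{j\notin B}\gamma_j\Delta_j.
$$

*If the minimum is attained at some $j$ with $\Delta_j=\Delta$, the limit exists and equals the right side. This is the case when $\Gamma$ is symmetric.*

*(b) If the random variables $\ell_0^j-\ell_0^1$, $j\in B\setminus\{1\}$, are linearly independent, then $\limsup_tp_t^i=1$ for every $i\in B$.*

The condition in (b) holds for two best experts whose predictions are not almost surely equal. It also holds for any number of best experts with independent nonconstant $\ell_0^j$. Some condition is needed, since two identical experts that are always awake keep a constant weight ratio.

*Proof.* (a) Uniformly in $s\le u\le t$, we have $n_j(s,u)=\gamma_j(u-s)+o(t)$. Thus $D(t)/t\to\min_{j\notin B}\gamma_j\Delta_j$. Lemma 4 gives the upper bound, and (9) gives the lower bound.

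(b) Assume $|B|\ge2$ and fix $i\in B$. We slightly tilt the law in favor of $i$ and show that $i$ then takes over.

*Step 1: the tilt.* By linear independence, there is a bounded function $h$ with $\mathbb Eh(\ell_0)=0$ and $\mathbb E[h(\ell_0)(\ell_0^i-\ell_0^j)]=1$ for all $j\in B\setminus\{i\}$. For large $T$, let $s=\lceil T^{1/4}\rceil$ and $\mu=K/\sqrt T$, where $K$ is chosen below. Let $\mathbb Q$ have density

$$
Z=\prod_{k=s}^{T-1}(1+\mu h(\ell_k)),\qquad \mathbb EZ^2\le e^{K^2\|h\|_\infty^2}.
$$

By (9), part (a) and the moment assumption, there is $c>0$ such that the following all hold with $\mathbb P$-probability tending to one:

- $z_s^j\ge-\sqrt T$ for $j\in B$;
- $r_k\le\ln^2T$ for $s\le k<T$;
- $1-w_k(B)\le e^{-cs}$ whenever $s\le k<T$ and $E_k$ meets $B$.

Call this event $\mathcal G_T$. By Cauchy–Schwarz, $\mathbb Q(\mathcal G_T)\to1$ as well.

Let $\eta_k^j$ be $\chi_k^j\sum_lw_k^l(\ell_k^j-\ell_k^l)$ minus its $\mathbb Q$-mean given $\mathcal F_k$. On $\mathcal G_T$, up to errors $o(1/T)$ per round, (4) reads

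$$
\delta_k^i=\eta_k^i-\chi_k^i\big(J_k-\mu(1-w_k^i)\big),\qquad
\delta_k^j=\eta_k^j-\chi_k^j\big(J_k+\mu w_k^i\big)\quad(j\in B\setminus\{i\}).
$$

Let $i\in S\subseteq B$ and $\pi_k^j=p_k^j/p_k(S)$. By Jensen's inequality, the increment of $\ln p_k(S)$ is at least $\sum_{j\in S}\pi_k^j\delta_k^j$. The terms containing $\mu$ in this sum total $\mu\chi_k^i\pi_k^i(1-w_k(S))\ge0$. So the increment is at least

$$
\sum_{j\in S}\pi_k^j\eta_k^j-J_k-o(1/T).
$$

We use this bound when $E_k$ meets $B\setminus S$. In any other round, the increment is zero if $E_k$ misses $S$, and is otherwise at least $\ln v_k(B)\ge-o(1/T)$.

Consider the partial sums, from time $s$, of each $\eta_k^j$ and of each $1\{E_k\cap(B\setminus S)\ne\emptyset\}\sum_{j\in S}\pi_k^j\eta_k^j$. They are $\mathbb Q$-martingales whose increments have conditional variance at most $2\mathbb Er_0^2$ for large $T$. By Doob's inequality, all of them stay within $C\sqrt T$ with $\mathbb Q$-probability at least $3/4$ given $\mathcal F_s$. Here $C$ does not depend on $K$.

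Work on this event intersected with $\mathcal G_T$. Put $\tau=(C+2)\sqrt T$ and $L_t^j=\sum_{k=s}^{t-1}\chi_k^jJ_k$. For $s\le t\le T$, summation gives

$$
z_t^j\le\tau-L_t^j-\mu\sum_{k=s}^{t-1}\chi_k^jw_k^i\qquad(j\in B\setminus\{i\}),\tag{11}
$$

$$
\max_{j\in S}z_t^j\ge-\tau-\sum_{j\in B\setminus S}L_t^j\qquad(i\in S\subseteq B),\tag{12}
$$

$$
\mu\sum_{k=s}^{T-1}\chi_k^i(1-w_k^i)\le\tau+L_T^i.\tag{13}
$$

*Step 2: expert $i$ takes over.* Fix $t$, list $B$ as $j_1,j_2,\dots$ in decreasing order of $z_t^j$, and put $b_a=\tau-z_t^{j_a}$. For $a$ up to the position of $i$, apply (12) to $S=\{j_a,j_{a+1},\dots\}$ and then use (11). This gives $b_a\le2\tau+\sum_{a'<a}b_{a'}$, so $b_a\le2^a\tau$. Thus $z_t^i\ge-2^N\tau$ throughout $[s,T]$.

By (11), an expert $j\in B\setminus\{i\}$ with $L_k^j>(2^N+2)\tau$ has $z_k^j\le z_k^i-\tau$. The rounds in which $j$ is awake before this happens have total mixing gain at most $(2^N+2)\tau+\ln^2T$. Remove these rounds for every $j$. In each remaining round with $i$ awake, $J_k\le e^{r_k}(1-w_k^i)=o(1/T)$. Hence $L_T^i\le N(2^N+3)\tau$.

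Let $\gamma>0$ be smaller than every sum in (10). For large $T$, (11) and (13) give

$$
z_T^j\le\big(2+N(2^N+3)\big)\tau-K\gamma\sqrt T\qquad(j\in B\setminus\{i\}).
$$

Choose $K$ so that the right side is at most $-\sqrt T$.

*Step 3: removing the tilt.* Let $W_T$ be the event that $z_T^j\le-\sqrt T$ for all $j\in B\setminus\{i\}$. Fix $n$ and $G\in\mathcal F_n$ with $\mathbb P(G)>0$. For large $T$, the density $Z$ is independent of $G$, and the preceding steps give $\mathbb Q(W_T\mid G)\ge1/2$. By Cauchy–Schwarz,

$$
\mathbb P(W_T\mid G)\ge c_0:=\tfrac14e^{-K^2\|h\|_\infty^2}.
$$

So the event that $W_T$ occurs infinitely often has conditional probability at least $c_0$ given each $\mathcal F_n$. By Lévy's zero–one law it has probability one. Since $p_T(B)\to1$, part (b) follows. □

For stationary ergodic schedules, (10) is also necessary for convergence under all prediction laws. If it fails, two experts almost surely never meet. Give them the two largest of $N$ distinct constant values of $q^j$. The weight of the second-best expert then never decreases.

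### C. Every initial weight vector

The exceptional null set can be avoided by an arbitrarily small random perturbation of $p_0$ with a density. In two cases this is unnecessary.

**Theorem 3.** *(a) Suppose that $\ell_0$ has a density on $\mathbb R^N$, and that the graph joining experts who are ever awake together is connected. Then Theorems 1 and 2 hold for every $p_0$.*

*(b) Suppose that the $E_t$ are i.i.d. with a permutation-invariant law, and that $\mathbb P(|E_0|\ge2)>0$. Then Theorem 2 holds for every $p_0$, with no density assumption.*

*Proof.* (a) Choose $s$ such that $E_0,\dots,E_{s-1}$ already connect the experts. The map $(\ell_0,\dots,\ell_{s-1})\mapsto p_s$ is real analytic on $\mathbb R^{Ns}$. The range of its differential at zero contains all zero-sum vectors supported on any one of these sets. By connectivity, it is the whole tangent space of the simplex.

The map is therefore a submersion outside a null set, and $p_s$ has a density. Apply Theorems 1 and 2 from time $s$. Deleting $s$ rounds changes $D$ and the $n_j$ by $O(1)$.

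(b) We prove (9). Let $\mathcal X$ be the closure of the set of arrays $(z^i-z^j)_{i,j}$ in $[-\infty,\infty]^{N\times N}$. For $j\in E$, the share $w^j=1/\sum_{l\in E}e^{z^l-z^j}$ extends continuously to $\mathcal X$. So do $\delta^i$, $J$ and the update. We obtain a Feller chain on a compact metric space. For such a chain, almost surely every weak limit point of the empirical measures is invariant [13].

We claim that $J=0$ almost surely under every invariant law. Each point of $\mathcal X$ divides the experts into linearly ordered classes, with finite differences within a class and infinite differences between classes. The update preserves this ordered partition, so we may condition on it.

Fix a class $C$. Let $H$ be the union of the higher classes, and let $k$ have the lowest score in $C$. Put

$$
F=\ln\sum_{j\in C}e^{z^j-z^k},\qquad \pi^j=e^{z^j-z^k-F}\quad(j\in C).
$$

The process $F$ is finite and stationary, and its increments are integrable. By truncation, its mean increment is zero. We compute this mean in two cases.

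- Condition on the state and on a nonempty value of $E\cap H$. The shares $w$ are then determined and supported on $H$. By symmetry, all $j\in C$ have the same probability $\alpha$ of being awake. So $\delta^j$ has mean $\alpha(\lambda_j-g)$, where $g$ does not depend on $j$. The increment of $F$ is at least $\sum_{j\in C}\pi^j\delta^j-\delta^k$, whose mean is nonnegative.
- If $E\cap H=\emptyset$, then $\sum_{j\in C}\pi^je^{\delta^j}=1$, so the increment is $-\delta^k$. By (4) and the choice of $k$, its conditional mean is at least that of $\chi^kJ$.

Hence $J=0$ almost surely on $\{k\in E,\ E\cap H=\emptyset\}$.

Suppose that, with positive probability, $E$ misses $H$ and contains two members of $C$. By symmetry this holds for each pair $\{j,k\}\subseteq C$. Strictness of Jensen's inequality then forces $\ell^j=\ell^k$ almost surely for all $j\in C$. Whether or not the supposition holds, we conclude that $J=0$ whenever $C$ is the highest class meeting $E$. This proves the claim.

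The conditional mean of $J$ is a continuous function on $\mathcal X$, so its time average tends to zero. By (4) and the martingale strong law,

$$
z_T^i=\sum_{k<T}\chi_k^i\sum_jw_k^j(\lambda_i-\lambda_j)+o(T).
$$

This gives the second part of (9). Taking $i\in B$ and using $z_T^i\le0$ gives the first. Thus the given $p_0$ is regular for almost every schedule, and Theorem 2 applies. □

## V. LOWER BOUND ON THE NUMBER OF MEETINGS

The logarithm in Theorem 1 came from a volume estimate. We now show that it cannot be removed.

**Theorem 4.** *For every integer $R\ge1$ there are eleven experts with distinct scores, a two-point law for $\ell_t$, and a deterministic schedule with*

$$
m(t)\ge R\log_{10}t-O(1),
$$

*such that $\mathbb P(p_t^1\to0)\ge1/2$ for all $p_0$ in a nonempty open set.*

The schedule keeps two erratic experts at comparable weights, so that their mixture repeatedly beats expert 1. It cannot observe their fluctuations. Instead, it moves those fluctuations into other coordinates, at a cost in time that grows geometrically.

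*Proof.* Besides expert 1 there are two teams. Each has five members $f,a,b,c,g$, with respective handicaps $h=0,1,2,3,5$. Let $\xi_t$ be independent fair signs and let $\sigma\ge1$. Set

$$
\ell_t^1=1,\qquad \ell_t^x=\sigma\xi_t-h_x\ \text{ (first team)},\qquad \ell_t^x=-\sigma\xi_t-h_x-\tfrac12\ \text{ (second team)}.
$$

Subtracting $\sigma+2$ from all entries makes them logarithms of valid predictions and does not change (1). The scores are distinct, expert 1 is best, and $r_t\le2\sigma+6$. A round within one team acts deterministically.

Constants $C_0,C_1,C_2$ and unsubscripted $O(\cdot)$ terms in the construction are absolute. We choose $\sigma$ large given $R$, and then an integer $H$ large given both.

In each team, $f$ and $g$ will keep weight at least $1/8$. For $x\in\{a,b,c\}$ we maintain a deterministic integer $\bar z^x$, the *nominal level*, and put $d^x=z^x-\bar z^x$. Define

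$$
X=d^a-d^b,\qquad Y=d^b-d^c,\qquad I=d^a-d^b+d^c,
$$

so that $d^a=I+Y$. The schedule uses two operations.

*Shifts.* Waking $\{x,f\}$ changes $z^x$ by $-h_x+O(p^x)$. Waking $\{x,g\}$ changes it by $5-h_x+O(p^x)$. We add the integer term to $\bar z^x$ and call the remainder a *shift error*. Since $h_x$ and $5-h_x$ are coprime, boundedly many such rounds move $\bar z^x$ by either $+1$ or $-1$. Longer shifts are made of these unit shifts. We will check that the absolute shift errors total less than $1/100$ over the whole schedule.

*Sweeps.* Let $(x,y)$ be $(a,b)$ or $(b,c)$. Waking this pair when $z^x-z^y=\zeta$ changes $(z^x,z^y)$ by $(1-\varphi(\zeta),-\varphi(\zeta))$, where

$$
\varphi(\zeta)=\ln\frac{1+e^{\zeta+1}}{1+e^\zeta},\qquad |\varphi(\zeta)-1\{\zeta>0\}|\le2e^{-|\zeta|}.
$$

A sweep of stride $k\in\{1,9\}$ and size $M$ does the following for $l=-M,\dots,M$. Shift $x$ until $\bar z^x-\bar z^y=kl$, wake $\{x,y\}$ once, and add $(1-1\{l>0\},-1\{l>0\})$ to $(\bar z^x,\bar z^y)$.

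Suppose that $d=d^x-d^y$ satisfies $|d|\le M$. Apart from shift errors, $d^x$ and $d^y$ both change by the same amount,

$$
\sum_{l=-M}^M\big(1\{l>0\}-\varphi(kl+d)\big)=-d/k+O(1).
$$

Since $\varphi$ is increasing, this estimate survives perturbations of $d$ by at most one along the way. Therefore:

- an $(a,b)$ sweep sends $Y$ to $Y-X/k+O(1)$ and preserves $X$ and $I$;
- a $(b,c)$ sweep of stride one sends $X$ to $X+Y+O(1)$ and preserves $Y$ and $I$.

The preservation is exact apart from shift errors. Starting from levels that differ by $O(M)$, a sweep takes $O(M)$ rounds and moves the levels by $O(M)$.

*Stages.* Put $M_n=10^nH$. At the start of stage $n\ge0$, each team has nominal levels $\bar z^a=-H-n$ and $\bar z^b=\bar z^c=-3M_n$. We prove inductively, on an event specified below, that at these times

$$
|X|\le M_n,\quad |Y|\le\sigma/4+C_0,\quad |I|\le1,\quad p^f,p^g\ge1/8,\quad z^1\le-H-n.\tag{14}
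$$

Initially we require $|X|,|Y|,|I|<1/2$, $p^f,p^g>1/5$ and $z^1<-2H$. For large $H$, these conditions define a nonempty open set. Each stage has three steps.

1. **Wake expert 1 with $a$ and $b$ from both teams.** By (14), each expert $a$ has share at least $\frac15e^{-\sigma/2-2C_0-2}$. One of the two has $\ell^a\ge\sigma-3/2$. So $z^1$ changes by at most $-\sigma/2+C_1$. Lower $\bar z^b$ by one in each team. Then $d^a$ and $d^b$ have moved equally, so $X$ and $I$ are unchanged, while $Y$ has moved by at most $2\sigma+6$.

2. **For each team, wake $\{1,f,a,b,c\}$ and then $\{1,g\}$; perform this block of four rounds $R$ times.** This gives $R$ cycles. For $x\in\{a,b,c\}$, a round of the first type is a shift by $-h_x$, with error $O_\sigma(p^1+p^a+p^b+p^c)$. In each round, $z^1$ changes by at most $9\mp\sigma\xi_t$, with the sign determined by the team.

3. **Contract $Y$ in each team.** Shift $a,b,c$ to nominal level $-C_2M_n$. Perform one $(a,b)$ sweep of stride one, ten $(b,c)$ sweeps of stride one, and one $(a,b)$ sweep of stride nine, all of size $10M_n$. Choose $C_2$ so that the three actual log weights stay below $-M_n$ during these sweeps. Then shift to the nominal levels of stage $n+1$.

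Up to $O(1)$, step 3 acts by

$$
(X,Y)\mapsto(X,\,Y-X)\mapsto(10Y-9X,\,Y-X)\mapsto(10Y-9X,\,-Y/9).
$$

For large $H$, all these coordinates are at most $10M_n$ in modulus. So the sweeps apply and the bound on $X$ is restored. Before step 3 we have $|Y|\le9\sigma/4+C_0+7$. Afterward $|Y|\le\sigma/4+C_0/9+O(1)$, which restores the bound on $Y$ if $C_0$ is large.

Next we bound the shift errors of stage $n$. Those of step 2 total $O_{\sigma,R}(e^{-H-n})$. The descent and ascent of $a$ in step 3 give geometric series of the same order, because $d^a=I+Y=O_\sigma(1)$ on both trips. The remaining $O(M_n)$ shifts take place below level $-M_n$. The total over all stages is therefore

$$
O_{\sigma,R}\Big(\sum_{n\ge0}\big(e^{-H-n}+M_ne^{-M_n}\big)\Big),
$$

which is less than $1/100$ for large $H$. The same estimate bounds the total change of $p^f$ and $p^g$. Thus the bounds on $I$, $p^f$ and $p^g$ persist.

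It remains to control $z^1$. Choose $\sigma$ with $\sigma/2-C_1-36R\ge2$. If (14) held at all earlier stages, then at the start of stage $n$,

$$
z^1\le-2H-2n+\sigma S_{4Rn},
$$

where $S$ is the simple random walk formed by the signs in step 2. By the strong law, the event that $\sigma S_{4Rn}\le n+H$ for all $n$ has probability at least $1/2$ for large $H$. On this event the induction closes. Since $z^1$ moves by only $O_{\sigma,R}(1)$ within a stage, $p_t^1\to0$.

Finally, stage $n$ lasts $O(M_n+R)$ rounds and contains $R$ cycles. This gives the stated bound on $m(t)$. □

## VI. CONCLUSION

The weighted average update finds the best expert without symmetric or stationary availability. For distinct scores and almost every initial weight vector, superlogarithmically many cycles of meetings suffice, and no fixed multiple of the logarithm does. With positive pair frequencies, convergence is exponential and nondegenerate best experts alternate.

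Two questions remain open. We do not know whether the exceptional set of initial weights can be nonempty for discrete predictions under asymmetric i.i.d. availability. We also do not know whether the scale $\sqrt{t\ln t}$ in Theorem 1(b) is optimal.
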